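# Randomized Steering of Fully Actuated Nonexpansive Plants in Any Known Norm and Its Application to Steady-State Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-free steady-state optimization usually evaluates its objective by holding the input until the plant settles. This requires a contraction, and the cost is proportional to the settling time $\tau$. We show that the wait can be avoided for fully actuated plants $x_{t+1}=g(x_t)+u_t$ in $\mathbb{R}^n$ whose state is measured exactly. The map $g$ is fixed but unknown, and need not be smooth. We only ask that it be nonexpansive, or very slightly expansive, in a known but arbitrary norm. A randomized controller then brings the state within $\zeta$ of any target in $\mathcal{O}(H\ln(1/\zeta))$ expected time steps, where $H=\Theta(n^4\ln^3(n+1))$. For contracting plants with a known bound on $\tau$ and smooth objectives, this reduces the dependence on $\tau$ in the time-step complexity of finding an $\epsilon$-stationary input from linear to $\ln^2\tau$, at the price of a larger power of $n$. When the objective is a smooth function of the set-point, neither $\tau$ nor a contraction is needed, and $\mathcal{O}(\epsilon^{-2})$ time steps suffice with a factor polynomial in $n$.

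## 1 Introduction

In derivative-free optimization [4], the expense of a method is normally measured in function evaluations. When the objective is the steady-state performance of an unknown dynamical system [10, 13], the relevant measure is the number of time steps of that system. Grapiglia [7] connected the two. He ran a contracting plant under a constant input until two consecutive states were close, showed that this yields an inexact oracle, and combined it with an inexact version (ISTP) of the Stochastic Three Points method [2]. For a contraction factor $1-1/\tau$, his bound is of order $n\tau\epsilon^{-2}$ time steps, up to logarithms. It deteriorates as the plant becomes slower and says nothing once the factor reaches one.

In this paper, we ask whether the factor $\tau$ can be removed without any structural knowledge of the dynamics. With a single unactuated state it cannot (Example 3.7). We therefore consider fully actuated plants,

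$$x_{t+1}=g(x_t)+u_t,\qquad x_t,u_t\in\mathbb{R}^n, \tag{1}$$

with exact state measurements and an unknown Lipschitz map $g$. A known invertible input matrix can be absorbed into $u_t$. Each time step reveals $g(x_t)$, but only after $u_t$ has been chosen, so the controller cannot place the state where it wishes. Nor can it afford to learn $g$: approximating a Lipschitz map on a ball takes exponentially many samples in $n$.

Our main result (Theorem 2.5) is that polynomially many steps nevertheless suffice, in every norm. Suppose that the Lipschitz constant of $g$ in a known norm is at most $1+1/(40H)$, where $H=\Theta(n^4\ln^3(n+1))$. Then a randomized controller reaches any target to accuracy $\zeta$ in $\mathcal{O}(H\ln(1/\zeta))$ expected time steps. The constants are the same for all norms. This has two consequences for smooth objectives.

- For the problem of [7] on a contracting plant (1), with a known bound on $\tau$, an $\epsilon$-stationary input is found, in expectation, in $\tilde{\mathcal{O}}(n^7\epsilon^{-2})$ time steps. The dependence on $\tau$ is only $\ln^2\tau$ (Theorem 3.3).
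- When steady states are parametrized by their set-point, $\tilde{\mathcal{O}}(n^4\epsilon^{-2})$ expected time steps suffice, with no dependence on $\tau$ and no logarithm multiplying $\epsilon^{-2}$. Here the plant may be neutrally stable or slightly unstable (Theorem 3.5).

The closest earlier work concerns the capability of feedback. For scalar plants (1) with bounded disturbances, Xie and Guo [16] proved that stabilization is possible exactly when the Lipschitz constant is below $3/2+\sqrt2$. Their controller predicts $g$ from the nearest visited state. In $\mathbb{R}^n$ this device leads to packing bounds that are exponential in $n$. Liu [12] recently showed that the critical constant for the Euclidean norm is $1+(\ln n)/(2n)+\mathcal{O}((\ln\ln n)/n)$. In that norm his range is wider than ours, and he allows disturbances. However, many network models are nonexpansive only in other norms (Example 2.7). We know of no earlier polynomial bound, independent of $\tau$, for a general norm or even for the maximum norm.

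The proof rests on a dichotomy. At each step, either the plant shortens the current error by itself, or $g$ moves at almost full speed along a segment that starts at the controller's reference point. If that point is random, the second case forces the Jacobian there to predict the next error in the direction that determines its norm. An online learner can exploit this without ever estimating the Jacobian. The use of points of differentiability to linearize extremal Lipschitz maps goes back to Figiel [6]. The quantitative tools we borrow are the log-determinant potential of least-squares theory [11, 1] and online gradient ascent [17]. Theorem 3.3 also uses the cutting scheme of [3, 9].

Section 2 describes and analyzes the controller. Section 3 applies it to steady-state optimization, and Section 4 discusses what remains open.

## 2 New Controller and its Complexity Analysis

Let $\|\cdot\|$ be a norm on $\mathbb{R}^n$ that is known to the controller. We write $\|\cdot\|_*$ for its dual, $B(y,r)$ for its closed balls, and $|\cdot|$ for the Euclidean norm. All constants hidden by $\mathcal{O}(\cdot)$ in numbered statements are absolute. Define

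$$\theta=\frac{1}{2^{14}(n+1)\ln(n+1)},\quad K=\left\lceil\frac{400n}{\theta}\right\rceil,\quad \rho=\frac{\theta}{64K},\quad \eta=\frac{\theta\rho}{8},\quad H=\frac1\eta. \tag{2}$$

Then $H=\Theta(n^4\ln^3(n+1))$. Our only assumption on the plant is the following.

**A1.** The map $g$ is fixed before the controller draws its random numbers, and it is $L_g$-Lipschitz in $\|\cdot\|$ with $L_g\le\gamma:=1+\eta/40$.

The controller stores two visited states at which it knows $g$: a *base* $b$ and a *reference* $a$. The *radius* is $R=\|x-a\|$, where $x$ is the current state. The radius controls the accuracy of the next move, because the input $u=\bar x-g(a)$ produces a state within $\gamma R$ of $\bar x$. Initially we apply an arbitrary input $u_0$ and set $a=b=x_0$, so that the radius is $R_0=\|x_1-x_0\|$.

Let $\mathcal{M}$ be the set of $n\times n$ matrices with operator norm $\|M\|_{\rm op}\le1$ relative to $\|\cdot\|$. John's theorem in dimension $n^2$ provides an inner product on matrices whose norm satisfies

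$$\|M\|_{\rm op}\le\|M\|_J\le n\|M\|_{\rm op}. \tag{3}$$

For the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, $\sqrt n$ times the Frobenius norm will do. Gradients and projections of matrices refer to this inner product.

**Algorithm 1.** One Epoch

**Step 0.** Given $b$, $a$ and $R=\|x-a\|>0$, set $M_0=0$ and $t:=0$. The number $R$ stays fixed during the epoch.

**Step 1.** Draw $\xi$ uniformly from $B(0,n\rho R)$ and apply $u=b-g(a)+\xi$. The resulting state becomes the new reference $a$.

**Step 2.** Apply $u=a-g(b)$, which reveals $g(a)$. Write the resulting state as $a+e_0$.

**Step 3.** If $t=K$ or $\|e_t\|\le R/2$, stop with new radius $R^+=\|e_t\|$. Otherwise set $w_t=e_t/\|e_t\|$, apply

$$u=a-g(a)-\eta R\,M_tw_t,$$

and write the resulting state as $a+e_{t+1}$.

**Step 4.** Choose $\lambda_t$ with $\|\lambda_t\|_*\le1$ and $\langle\lambda_t,e_{t+1}\rangle=\|e_{t+1}\|$. Let $\Gamma_t$ be the gradient of $M\mapsto\langle\lambda_t,Mw_t\rangle$. Define $M_{t+1}$ as the projection of $M_t+(n/\sqrt K)\Gamma_t$ onto $\mathcal{M}$. Set $t:=t+1$ and return to Step 3.

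Steps 1 and 2 move the reference to a random location while barely increasing the radius. They always pass through the base, so the reference does not drift from one epoch to the next. Steps 3 and 4 try to return to the reference with the help of a small learned correction.

The first lemma is the usual regret bound for online gradient ascent [17].

**Lemma 2.1.** *If Step 4 is executed $K$ times, then for every $A\in\mathcal{M}$,*

$$\sum_{t=0}^{K-1}\langle\lambda_t,M_tw_t\rangle\ge\sum_{t=0}^{K-1}\langle\lambda_t,Aw_t\rangle-n\sqrt K.$$

*Proof.* By (3), $\|\Gamma_t\|_J\le1$ and $\|A\|_J\le n$. With $\beta=n/\sqrt K$, we have

$$\|M_{t+1}-A\|_J^2\le\|M_t-A\|_J^2-2\beta\langle\lambda_t,(A-M_t)w_t\rangle+\beta^2.$$

Summing over $t$ bounds the regret by $n^2/(2\beta)+\beta K/2=n\sqrt K$. □

The next lemma concerns the velocity $h$ of a curve of speed at most one. It says that a functional in which the curve is about to move at almost full speed will rarely see a slow present velocity. The statement covers all functionals simultaneously, which is what allows an arbitrary norm.

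**Lemma 2.2.** *Let $h:[0,1]\to B(0,1)$ be measurable. Call $s\in[0,1]$ exceptional if some $\lambda$ with $\|\lambda\|_*\le1$ satisfies*

$$\langle\lambda,h(s)\rangle\le\frac12\qquad\text{and}\qquad\int_s^1\big(1-\langle\lambda,h(r)\rangle\big)\,dr\le\theta.$$

*Then the exceptional points lie in a set of measure at most $1/49$.*

*Proof.* Use an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have dual norm one. In these coordinates, all entries of $h(s)$ and of $\lambda$ lie in $[-1,1]$. Put $m=n+1$, $z(s)=(1,h(s))\in\mathbb{R}^m$, and

$$\Sigma(s)=\frac{\theta}{m}I+\int_s^1z(r)z(r)^T\,dr.$$

Let $s$ be exceptional with witness $\lambda$, and put $y=(1,-\lambda)$. Then $y^Ty\le m$ and $y^Tz(r)=1-\langle\lambda,h(r)\rangle\in[0,2]$. Hence $y^T\Sigma(s)y\le\theta+2\theta$. By the Cauchy–Schwarz inequality,

$$\frac14\le\big(y^Tz(s)\big)^2\le3\theta\,z(s)^T\Sigma(s)^{-1}z(s). \tag{4}$$

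The function $\ln\det\Sigma$ is absolutely continuous, with derivative $-z^T\Sigma^{-1}z$ almost everywhere. Since $\operatorname{tr}\Sigma(0)\le\theta+m$, the arithmetic–geometric mean inequality gives

$$\int_0^1z^T\Sigma^{-1}z\,ds=\ln\frac{\det\Sigma(0)}{\det\Sigma(1)}\le m\ln\left(1+\frac m\theta\right)\le17\,m\ln m.$$

In the last step we used $1+m/\theta\le2^{14}m^3\le m^{17}$. By Markov's inequality, (4) holds on a set of measure at most $12\theta\cdot17m\ln m=204/2^{14}<1/49$. □

We now pass from a line to a random point of $\mathbb{R}^n$. The direction is allowed to depend on the point, since the errors in Algorithm 1 depend on the reference.

**Lemma 2.3.** *Let $G:\mathbb{R}^n\to\mathbb{R}^n$ be $1$-Lipschitz, and let $v:\mathbb{R}^n\to B(0,1)$ be $\theta/(4\rho)$-Lipschitz. Let $a$ be uniformly distributed in a ball $B(c,n\rho)$. With probability at least $13/14$, $G$ is differentiable at $a$ and, for every $\lambda$ with $\|\lambda\|_*\le1$,*

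$$\big\langle\lambda,G(a+\rho v(a))-G(a)\big\rangle\ge\left(1-\frac\theta2\right)\rho\quad\Longrightarrow\quad\big\langle\lambda,DG(a)v(a)\big\rangle\ge\frac9{20}. \tag{5}$$

*Proof.* By Rademacher's theorem, $G$ is differentiable almost everywhere. Let $S$ be the Borel set of points of $B(c,n\rho)$ at which $G$ is differentiable and (5) fails for some $\lambda$. For $s\ge0$, define $T_s(y)=y+s\rho v(y)$.

Fix $y$. Let $h(s)$ be the derivative of $s\mapsto\rho^{-1}G(T_s(y))$ where it exists, and zero elsewhere. Then $\|h(s)\|\le1$. Suppose that $a=T_s(y)\in S$ for some $s\in[0,1]$, with witness $\lambda$. Since $\|a-y\|\le\rho$, we have $\|v(a)-v(y)\|\le\theta/4$. Therefore

$$\langle\lambda,h(s)\rangle=\langle\lambda,DG(a)v(y)\rangle\le\frac9{20}+\frac\theta4\le\frac12.$$

Moreover, as the integrand below is nonnegative,

$$\int_s^1\big(1-\langle\lambda,h\rangle\big)\le\int_s^{s+1}\big(1-\langle\lambda,h\rangle\big)=1-\frac1\rho\big\langle\lambda,G(a+\rho v(y))-G(a)\big\rangle\le\frac\theta2+\frac\theta4.$$

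So $s$ is exceptional. By Lemma 2.2, for each $y$ the set $\{s\in[0,1]:T_s(y)\in S\}$ has measure at most $1/49$. This set is empty unless $y\in B(c,(n+1)\rho)$.

For $s\in[0,1]$, the map $s\rho v$ is $\theta/4$-Lipschitz. Hence $T_s$ is onto, by the Banach fixed point theorem, and it is $(1+\theta/4)$-Lipschitz. Lebesgue measure is a multiple of the $n$-dimensional Hausdorff measure of $\|\cdot\|$, so

$$\operatorname{vol}S\le(1+\theta/4)^n\operatorname{vol}T_s^{-1}(S).$$

Integrating over $s\in[0,1]$ and using Fubini's theorem and $\theta\le1/n$, we obtain

$$\frac{\operatorname{vol}S}{\operatorname{vol}B(c,n\rho)}\le\left(1+\frac\theta4\right)^n\left(1+\frac1n\right)^n\frac1{49}\le\frac{e^{5/4}}{49}\le\frac1{14}.\qquad\square$$

Together, these lemmas show that an epoch contracts the radius in expectation.

**Lemma 2.4.** *Suppose that A1 holds. An epoch takes at most $K+2$ time steps, and all states it produces lie in $B(b,4R)$. Conditionally on the past,*

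$$E(R^+)\le\left(1-\frac{K\eta}{10}\right)R.$$

*Proof.* Condition on the past and rescale lengths so that $R=1$. From (2) we record

$$K\eta=\frac{\theta^2}{512},\qquad n\rho\le\frac{K\eta}{50},\qquad n\sqrt K\le\frac K{20},\qquad\gamma^{K+2}\le\frac32. \tag{6}$$

After Step 1, $a$ is uniform in $B(c,n\rho)$, where $c$ is determined by the past and $\|c-b\|\le\gamma$. The errors satisfy

$$e_0=g(a)-g(b),\qquad e_{t+1}=g(a+e_t)-g(a)-\eta M_tw_t. \tag{7}$$

Thus $\|a-b\|\le\gamma+n\rho\le2$ and $\|e_t\|\le\gamma^{K+2}(1+n\rho+K\eta)\le2$. This proves the assertion about the states.

*Direction fields.* For $y\in\mathbb{R}^n$, define the errors that would occur with reference $y$ and no corrections:

$$\bar e_0(y)=g(y)-g(b),\qquad\bar e_{t+1}(y)=g(y+\bar e_t(y))-g(y).$$

These maps do not depend on $\xi$, and they are used only in the analysis. By induction, $\bar e_t$ is Lipschitz with constant $(2t+1)\gamma^{t+1}$, which is at most $4K$ for $t<K$. Comparing with (7) gives $\|e_t-\bar e_t(a)\|\le2K\eta$.

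The radial retraction onto the unit ball is $2$-Lipschitz in every norm, so $\Pi(e)=e/\max\{\|e\|,1/2\}$ is $4$-Lipschitz. Hence, for $t<K$, the field $v_t=\Pi\circ\bar e_t$ is Lipschitz with constant $16K=\theta/(4\rho)$. Whenever $w_t$ is defined, it equals $\Pi(e_t)$, and so

$$\|w_t-v_t(a)\|\le8K\eta=\frac{\theta^2}{64}. \tag{8}$$

Let $G=g/\gamma$. Almost surely $A=DG(a)$ exists, and then $A\in\mathcal{M}$. Call $t\in\{0,\ldots,K-1\}$ *bad* if the conclusion of Lemma 2.3 fails at $a$ for the field $v_t$. The number $N$ of bad indices satisfies $E(N)\le K/14$.

*One step.* Suppose that the epoch does not stop before $t=K$. Define

$$\ell_t=\|e_t\|-\big\langle\lambda_t,G(a+e_t)-G(a)\big\rangle\ge0.$$

By (7), the choice of $\lambda_t$, and $\|e_t\|\le2$,

$$\|e_{t+1}\|=\gamma(\|e_t\|-\ell_t)-\eta\langle\lambda_t,M_tw_t\rangle\le\|e_t\|+2(\gamma-1)-\ell_t-\eta\langle\lambda_t,M_tw_t\rangle. \tag{9}$$

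We claim that

$$\ell_t+\eta\langle\lambda_t,Aw_t\rangle\ge\begin{cases}\ \tfrac25\eta,&\text{if $t$ is not bad},\\[2pt]-\eta,&\text{if $t$ is bad}.\end{cases} \tag{10}$$

Since $\langle\lambda_t,Aw_t\rangle\ge-1$, this is clear if $t$ is bad or if $\ell_t>2\eta$. Assume then that $t$ is not bad and that $\ell_t\le2\eta=\theta\rho/4$. The points $a+\rho w_t$ and $a+e_t$ are at distance $\|e_t\|-\rho$, so

$$\big\langle\lambda_t,G(a+\rho w_t)-G(a)\big\rangle\ge(\|e_t\|-\ell_t)-(\|e_t\|-\rho)\ge\left(1-\frac\theta4\right)\rho.$$

By (8), replacing $w_t$ with $v_t(a)$ loses at most $\theta\rho/4$. Thus the premise of (5) holds for $\lambda_t$ and $v_t$. Using (8) once more, we get $\langle\lambda_t,Aw_t\rangle\ge9/20-\theta^2/64\ge2/5$. This proves (10).

*Summation.* We have $\|e_0\|\le\gamma(\gamma+n\rho)\le1+n\rho+3(\gamma-1)$, and also $(2K+3)(\gamma-1)\le K\eta/10$. Sum (9) over $t$, and apply Lemma 2.1 with the matrix $A$, followed by (10) and (6). This gives

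$$R^+\le1+K\eta\left(\frac1{50}+\frac1{10}+\frac1{20}-\frac25\right)+\frac75\eta N. \tag{11}$$

The right-hand side exceeds $1/2$, so (11) also holds when the epoch stops early. Taking expectations yields $E(R^+)\le1-0.13\,K\eta$. □

Let $\texttt{Settle}(\zeta)$ denote the procedure that runs epochs until the radius is at most $\zeta$. The steering controller calls it twice.

**Algorithm 2.** $\texttt{Visit}(\bar x,\zeta)$

**Step 1.** Call $\texttt{Settle}(\zeta/2)$.

**Step 2.** Apply $u=\bar x-g(a)$, and denote the resulting state by $b'$.

**Step 3.** Apply $u=b'-g(b)$, which reveals $g(b')$. Make $b'$ both the base and the reference, and call $\texttt{Settle}(\zeta)$.

**Theorem 2.5.** *Suppose that A1 holds, and let $\bar x\in\mathbb{R}^n$ and $\zeta>0$. Started with base $b$ and radius $R$, Algorithm 2 terminates almost surely. It ends with radius at most $\zeta$ and with a base $b'$ such that $\|b'-\bar x\|\le\zeta$. Its expected number of time steps is*

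$$\mathcal{O}\left(H\ln\left(e+\frac{R+\|\bar x-b\|}{\zeta}\right)\right). \tag{12}$$

*If it is called successively with $\zeta=2^{-j}$, $j=1,2,\ldots$, then every call after the first takes $\mathcal{O}(H)$ expected time steps, and almost surely $x_t\to\bar x$ and $u_t\to\bar x-g(\bar x)$.*

*Proof.* Let $q=1-K\eta/10$, and let $J$ be the number of epochs in a call of $\texttt{Settle}(\zeta)$ that starts with radius $R$. Lemma 2.4 and Markov's inequality give $P(J>j)\le\min\{1,q^jR/\zeta\}$. Hence

$$E(J)\le1+\frac{1+\ln(\max\{1,R/\zeta\})}{1-q}.$$

An epoch takes at most $2K\le H$ steps, and $2K/(1-q)=20H$. So the call takes $\mathcal{O}(H\ln(e+R/\zeta))$ expected steps.

Step 2 gives $\|b'-\bar x\|\le\gamma\zeta/2\le\zeta$. The second call of $\texttt{Settle}$ starts with radius at most $\gamma\|b'-b\|\le2(\|\bar x-b\|+\zeta)$. This proves (12).

Now consider the $j$th of the successive calls, with $j\ge2$. Its two bases are within $\mathcal{O}(2^{-j})$ of $\bar x$, and both of its calls of $\texttt{Settle}$ start with radius $\mathcal{O}(2^{-j})$. By (12), it takes $\mathcal{O}(H)$ expected steps. Within a call of $\texttt{Settle}$, the radii form a nonnegative supermartingale. By the maximal inequality, they exceed $2^{-j/2}$ with probability $\mathcal{O}(2^{-j/2})$. The Borel–Cantelli lemma and the bound on the states in Lemma 2.4 give $x_t\to\bar x$ almost surely. Finally, $u_t=x_{t+1}-g(x_t)\to\bar x-g(\bar x)$. □

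**Remark 2.6.** *The controller never uses $L_g$. If one does know that $L_g\le1-1/\tau$, then $\texttt{Settle}$ can also be implemented by waiting: apply $b-g(a)$ once, set $a=b$, and hold the input $b-g(b)$. This takes $\mathcal{O}(\tau\ln(e+R/\zeta))$ steps. In that case $H$ may be replaced by $\min\{H,\tau\}$ in (12) and in all the complexity bounds below.*

**Example 2.7.** *An order-preserving map $g$ that commutes with adding a constant to all coordinates is nonexpansive in $\ell_\infty$. An order-preserving map that conserves the sum of the coordinates is nonexpansive in $\ell_1$ [5]. These are the usual properties of nonlinear heat-exchange and compartment networks. Both classes satisfy A1, however slow the plant is. Their Euclidean Lipschitz constants can be as large as $\sqrt n$, as the maps $x\mapsto(x^{(1)},\ldots,x^{(1)})$ and $x\mapsto(\sum_ix^{(i)},0,\ldots,0)$ show.*

## 3 Application to Model-Free Steady-State Optimization

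Let $F(x,u)$ be a cost that the controller can evaluate. We scale the norm so that $\|x\|\le|x|\le\chi\|x\|$ for all $x$, with $\chi\ge1$ known. The objective $f$ will be the steady-state cost, written first in terms of the input and then in terms of the set-point. In both cases we assume:

**A2.** The gradient of $f$ is $L$-Lipschitz in the Euclidean norm, with $L$ known. The value of $f$ at the starting point exceeds $\inf f$ by at most $\Delta\in(0,\infty)$.

We begin with the problem of [7], under the following assumption.

**A3.** Numbers $\tau\ge1$ and $L_F>0$ are known such that $L_g\le1-1/\tau$ and, for every $u$, the function $F(\cdot,u)$ is $L_F$-Lipschitz in $\|\cdot\|$.

Each input $u$ then has a unique steady state $x^*(u)=g(x^*(u))+u$, and the problem is

$$\min_{u\in\mathbb{R}^n}\ f(u)\equiv F(x^*(u),u). \tag{13}$$

Theorem 2.5 lets us evaluate $g$ near any point we choose. We can therefore search for $x^*(u)$ instead of waiting for it. The search follows the polynomial-query algorithms for $\ell_\infty$ and $\ell_p$ contractions [3, 9]. The centerpoint property that it needs is a special case of a voting theorem of Greenberg [8], whose short proof we include.

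**Lemma 3.1.** *Let $Q\subset\mathbb{R}^n$ be nonempty, compact and convex, and let $Z\subset\mathbb{R}^n$ be finite and nonempty. There is $\bar x\in Q$ such that, for every $y\in Q$, at least $\#Z/(n+1)$ points $z\in Z$ satisfy $\|z-y\|\ge\|z-\bar x\|$.*

*Proof.* For $y\in Q$, let $U_y$ be the open set of points $x$ such that fewer than $\#Z/(n+1)$ points of $Z$ satisfy $\|z-y\|\ge\|z-x\|$. If the lemma fails, finitely many sets $U_{y_i}$ cover $Q$. Take a partition of unity $\{\phi_i\}$ subordinate to them. By Brouwer's theorem, $x=\sum_i\phi_i(x)y_i$ for some $x\in Q$. By Carathéodory's theorem, $x$ is a convex combination of at most $n+1$ points $y_i$ with $x\in U_{y_i}$. Some $z\in Z$ is then strictly closer to each of these $y_i$ than to $x$. This contradicts the convexity of the norm. □

**Algorithm 3.** $f_\delta(u)=\texttt{SteeredOracle}(u,\delta)$

**Step 0.** Set $r=\max\{\delta,R,\|g(b)+u-b\|\}$, $Q=B(b,2\tau r)$ and $\zeta=\delta/(8\tau)$. Let $Z$ be a $\zeta$-net of $Q$ with $\#Z\le(1+4\tau r/\zeta)^n$.

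**Step 1.** Choose $\bar x$ as in Lemma 3.1 and call $\texttt{Visit}(\bar x,\zeta)$. With the new base $b$, set $y=g(b)+u$.

**Step 2.** If $\|y-b\|\le\delta$, return $F(b,u)$. Otherwise delete from $Z$ every $z$ with $\|z-y\|\ge\|z-\bar x\|$, and return to Step 1.

**Lemma 3.2.** *Suppose that A1 and A3 hold. Algorithm 3 takes $\mathcal{O}(n^2H\ln^2(e\tau r/\delta))$ expected time steps, and its output satisfies $|f_\delta(u)-f(u)|\le L_F\tau\delta$.*

*Proof.* Write $x^*=x^*(u)$. On termination, $\|b-x^*\|\le\delta+(1-1/\tau)\|b-x^*\|$. Hence $\|b-x^*\|\le\tau\delta$, which gives the error bound.

The map $g+u$ sends $Q$ into the concentric ball of radius $2\tau r-r$. Thus $x^*\in Q$. Also $y\in Q$ in every round, because $\|b-\bar x\|\le\zeta\le r$. By Lemma 3.1, each deletion removes at least a fraction $1/(n+1)$ of $Z$.

Let $z^*$ be a point of the initial net within $\zeta$ of $x^*$. When a deletion occurs, we have $\delta<\|y-b\|\le2\|b-x^*\|$. Therefore

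$$\|z^*-y\|\le\zeta+\|b-x^*\|-\frac{\delta}{2\tau}\le\|z^*-\bar x\|+3\zeta-\frac{\delta}{2\tau}<\|z^*-\bar x\|.$$

So $z^*$ is never deleted, and there are at most $1+n(n+1)\ln(1+4\tau r/\zeta)$ rounds. By (12), each round takes $\mathcal{O}(H\ln(e\tau r/\delta))$ expected steps. □

Algorithm 3 thus satisfies the oracle assumption of [7], with constant $L_F\tau$. We use it in ISTP with the constant parameters

$$\alpha=\frac{\epsilon}{L\sqrt{2\pi n}},\qquad\delta=\frac{L\alpha^2}{4L_F\tau},\qquad T=\left\lceil\frac{2\pi nL\Delta}{\epsilon^2}\right\rceil,$$

taking $\Delta$ as known and starting from $u^0=u_0$. Iteration $k$ draws $s_k\sim\mathcal{N}(0,I/n)$ and calls the oracle at $u^k$, $u^k+\alpha s_k$ and $u^k-\alpha s_k$. The point with the smallest returned value becomes $u^{k+1}$.

**Theorem 3.3.** *Suppose that A1–A3 hold for problem (13), and let $\hat u$ be drawn uniformly from $u^0,\ldots,u^{T-1}$. Then $E(|\nabla f(\hat u)|)\le\epsilon$, and the expected number of time steps is*

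$$\mathcal{O}\left(n^2H\left[T\ln^2\left(2n\tau\left(1+\frac{L_F}{\epsilon}\right)\right)+\ln^2\left(2\tau\left(1+\frac{R_0}{\delta}\right)\right)\right]\right).$$

*Proof.* Lemma 3.2 gives $f(u^{k+1})\le f(u^k\pm\alpha s_k)+2L_F\tau\delta$ for both signs. As in [7, Lemma 2.1], A2 then yields

$$\alpha|\langle\nabla f(u^k),s_k\rangle|\le f(u^k)-f(u^{k+1})+\frac L2\alpha^2|s_k|^2+\frac L2\alpha^2.$$

We have $E(|s_k|^2)=1$ and $E(|\langle d,s_k\rangle|)=\sqrt{2/(\pi n)}\,|d|$ for fixed $d$. Averaging over $k$ gives

$$E(|\nabla f(\hat u)|)\le\sqrt{\frac{\pi n}2}\left(\frac{\Delta}{T\alpha}+L\alpha\right)\le\epsilon.$$

The first oracle call has $r=\max\{\delta,R_0\}$. Each call ends with radius at most $\delta$ and with $\|g(b)+u-b\|\le\delta$. The next query differs from $u$ by at most $2\alpha|s_k|$, where $k$ is the current iteration. So the next call has

$$\frac r\delta\le1+\frac{2\alpha|s_k|}{\delta}=1+\frac{8\sqrt{2\pi n}\,L_F\tau}{\epsilon}|s_k|.$$

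The bound now follows from Lemma 3.2 and Jensen's inequality, since $\ln^2$ is concave on $[e,\infty)$ and $E(|s_k|)\le1$. □

**Remark 3.4.** *Theorem 3.3 improves on the bound of [7] once $\tau$ exceeds $n^6$, up to logarithms, and its dependence on $\tau$ is exponentially better. It counts time steps only. We do not claim that the point in Lemma 3.1 can be computed efficiently.*

We now drop A3. Without a contraction, an input may have many steady states or none. However, every $x$ is a steady state for exactly one input, namely $x-g(x)$. This leads to the set-point problem

$$\min_{x\in\mathbb{R}^n}\ f(x)\equiv F(x,x-g(x)), \tag{14}$$

with starting point $x_0$. Smoothness and stationarity now refer to the variable $x$. Each time step reveals $f$ exactly at the state just left, so a gradient can be estimated by regression [4] from a single transient. Define

$$P=6n\chi,\qquad\sigma=\frac1{100nP},\qquad s=\frac\epsilon L,\qquad\mu=\frac{s\sigma}{4\sqrt n\,P^2}.$$

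**Algorithm 4.** Set-Point Optimization

**Step 1.** Call $\texttt{Settle}(\mu)$ and apply $u=b-g(a)$.

**Step 2.** For $j=1,\ldots,2n$, draw $\xi_j$ uniformly from the Euclidean unit ball, apply $u=b-g(b)+\mu\xi_j$, and write the resulting state as $b+d_j$. Then apply $u=b-g(b)$ once, and set $a=b$.

**Step 3.** Let $D$ be the matrix with rows $d_j^T$. If its smallest singular value is below $\sigma\mu$, return to Step 1. Otherwise let $p$ minimize $\sum_j\big(f(b+d_j)-f(b)-\langle p,d_j\rangle\big)^2$.

**Step 4.** If $|p|\le3\epsilon/4$, return $b$. Otherwise call $\texttt{Visit}\big(b-sp/(4|p|),\,\mu\big)$ and return to Step 1.

**Theorem 3.5.** *Suppose that A1 and A2 hold for problem (14). Almost surely, Algorithm 4 returns a point $b$ with $|\nabla f(b)|\le\epsilon$. Its expected number of time steps is*

$$\mathcal{O}\left(\big(n+H\ln(2n\chi)\big)\left(1+\frac{L\Delta}{\epsilon^2}\right)+H\ln\left(e+\frac{LR_0}{\epsilon}\right)\right). \tag{15}$$

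*By Theorem 2.5, the plant can then be driven to that steady state and kept there.*

*Proof.* By induction, $\|d_j\|\le(j+1)\gamma^{j+1}\mu\le6n\mu$. Hence $|d_j|\le P\mu$.

We first bound the probability that Step 3 rejects $D$, by a small-ball and net argument as in [14]. For a Euclidean unit vector $v$, the density of $\langle v,\xi_j\rangle$ is at most $\sqrt n$. The vector $d_j-\mu\xi_j$ is determined before $\xi_j$ is drawn. Thus the event that $|\langle v,d_j\rangle|\le2\sigma\mu$ for all $j$ has probability at most $(4\sigma\sqrt n)^{2n}$. If $D$ is rejected, this event occurs for some $v$ in a fixed $(\sigma/P)$-net of the unit sphere, of size at most $(3P/\sigma)^n$. The probability of rejection is therefore at most $(48nP\sigma)^n\le1/2$.

If $D$ is accepted, each Taylor remainder is at most $LP^2\mu^2/2$. Consequently,

$$|p-\nabla f(b)|\le\frac{\sqrt{2n}\,LP^2\mu^2}{2\sigma\mu}\le\frac\epsilon4.$$

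So a returned point is $\epsilon$-stationary. If the algorithm does not stop, the new base $b'$ is within Euclidean distance $\chi\mu\le s/1000$ of $b-sp/(4|p|)$. Since $|p|>3\epsilon/4$, A2 gives

$$f(b')-f(b)\le-\frac{3\epsilon}4(0.249s)+\frac\epsilon4(0.251s)+\frac L2(0.251s)^2\le-\frac{\epsilon^2}{12L}.$$

Hence Step 4 is reached at most $1+12L\Delta\epsilon^{-2}$ times, each time after at most two attempts in expectation.

Every call of $\texttt{Settle}$ except the first starts with radius at most $s$ and has tolerance at least $\mu/2$. Since $\ln(s/\mu)=\mathcal{O}(\ln(2n\chi))$, such a call takes $\mathcal{O}(H\ln(2n\chi))$ expected steps. The first call starts with radius $R_0$, which accounts for the last term of (15). The remaining work is $\mathcal{O}(n)$ steps per attempt. □

**Remark 3.6.** *If $L_g\le1-1/\tau$ is known and $\tau\ln(2n\chi)=\mathcal{O}(n)$, then by Remark 2.6 the leading term of (15) is $\mathcal{O}(nL\Delta\epsilon^{-2})$. This matches the lower bound of [15] on the number of exact function values needed for a static objective, which holds in sufficiently high dimension.*

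The following example shows that the assumption of full actuation cannot simply be removed.

**Example 3.7.** *For $\tau\ge4$ and $c\in\{1/2,1\}$, consider the plant with one input and two states*

$$y_{t+1}=u_t,\qquad z_{t+1}=\left(1-\frac1\tau\right)\min\{z_t,c\}+\frac1\tau,\qquad z_0=0,$$

*and the cost $\sqrt{1+(y-z)^2}$. Both plants are contractions with factor $1-1/\tau$. Since $z_t\le t/\tau$, they produce identical observations for $t\le\tau/2$, whatever the inputs. Their steady values of $z$ are $1/2+1/(2\tau)\le5/8$ and $1$, so no input is $0.1$-stationary for both. Any method that succeeds on both with probability greater than $1/2$ therefore needs more than $\tau/2$ time steps.*

## 4 Conclusion

We have shown that a fully actuated plant with exact state measurements, nonexpansive in a known norm, can be steered at a linear rate that depends only polynomially on its dimension. No smoothness of the dynamics is needed, and the bound is uniform over all norms. For such plants, the settling time enters the complexity of steady-state optimization only through $\ln^2\tau$ in the input formulation, and not at all in the set-point formulation.

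The constants in (2) are far too large for practical use, and we do not claim that the exponent of $n$ in $H$ is optimal. It remains open whether a deterministic controller can achieve a polynomial bound in every norm, and whether the norm must be known. Extensions to noisy measurements and to constrained inputs would also be of interest.
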